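# Reweighted message passing with random weights solves the LP relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-Sum Diffusion, TRW-S and their common generalization, *Sequential Reweighted Message Passing* (SRMP), are standard tools for the LP relaxation of MAP inference. Their main defect is that they can stop at a suboptimal point. We show that this defect disappears if the weights of SRMP are drawn at random, separately for each label, and messages are normalized only partially. The resulting algorithm makes the same passes as SRMP, computes only min-marginals, and maintains a non-decreasing lower bound. For every graphical model, of any order, this bound converges almost surely to the optimum of the relaxation. The convergence is linear if the normalization rate is a constant below a threshold that does not depend on the costs. For factor graphs of bounded degree and order, with $L$ labels and costs in $[0,1]$, $\tilde O(L/\varepsilon^2)$ passes give a primal-dual pair with expected gap $\varepsilon$ per node. The size of the graph enters this bound only through a logarithm.

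## 1 Introduction

MAP inference in a graphical model asks for the minimum of a sum of functions, each depending on a few discrete variables. Its standard linear programming (LP) relaxation [3, 4] is often too large for general-purpose solvers. It is commonly treated by message passing algorithms that raise a dual lower bound, such as *Min-Sum Diffusion* (MSD) [3], *Convex Max-Product* (CMP) [5] and *Sequential Tree-Reweighted Message Passing* (TRW-S) [2].

Kolmogorov [1] showed that these algorithms repeat one operation: a factor collects min-marginals from its parents and hands fractions $\omega$ of the sum back. His SRMP family leaves the weights $\omega$ free, and he used this freedom to gain speed. It does not give optimality, however. Once the costs satisfy a local condition called $J$-consistency, no sequence of such operations raises the bound, whatever the weights are [1, Section 5.1].

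We show that two small changes to the operation give an exact LP solver.

1. The weights are drawn uniformly from a simplex, independently for each label.
2. The propagated vectors are not normalized to have minimum zero. Only a fraction $\eta$ of each minimum is removed and credited to the lower bound.

The weights do not depend on the costs, and their means are ordinary SRMP weights. With a fixed schedule for $\eta$, the bound converges almost surely to the LP optimum on every model, and with a small constant $\eta$ it converges linearly (Theorem 4). For factor graphs we also bound the number of passes explicitly and recover a primal solution (Theorem 5). To our knowledge, this is the first algorithm that only redistributes exact min-marginals and is guaranteed to solve the relaxation.

The proofs rest on the fact that the random update preserves volume in the dual polyhedron. We deduce that, on average over time, the proportions in which mass *arrives* at a factor behave like the random proportions in which it *leaves*. This forces neighbouring factors to agree on the distribution of their minimizers. Such agreement is the optimality condition of the LP, whereas $J$-consistency is only an agreement on sets of minimizers.

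**Related work** The closest convergence result is due to Voráček and Werner [6]. They proved that the iterates of MSD and of min-marginal averaging converge to a fixed point. This point need not be optimal, although it is in special cases such as binary pairwise models [7]. Werner and Průša [8] showed that block-coordinate methods have suboptimal points which no choice among the block optimizers can leave. Label-dependent choices of the block optimizer are studied in [9].

Methods that reach the optimum use other updates, for example subgradient steps [10] or smoothing [11, 12, 13]. Smoothing replaces min-marginals by sum-product marginals, which are much harder to compute for factors such as matchings. Accelerated smoothing needs $\tilde O(1/\varepsilon)$ iterations, so we do not claim a better running time for the LP itself. Our result is that min-sum message passing suffices to solve it.

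Our update is a block version of the Gibbs sampler, or *coordinate hit-and-run*, and optimizing by a slowly cooled random walk is a classical idea [14]. Known mixing bounds for coordinate hit-and-run grow polynomially with the dimension [15, 16]. We do not use mixing, which is why the number of passes is only logarithmic in the size. Uniform random splitting of a conserved quantity is the heat conduction model of [17]. Lemma 7 borrows from the entropy method of [18] and from the forward-backward martingale decomposition of [19].

## 2 Background and notation

We use the setting of [1, 4]. A *factor* $\alpha\in\mathcal F$ is a set of nodes. It has a finite set of labelings $\mathcal X_\alpha$ (the product of the label sets of its nodes) and a cost vector $\bar\theta_\alpha:\mathcal X_\alpha\to\mathbb R$. By adding constants we assume $\bar\theta\ge0$. A set $J$ of edges $(\alpha,\beta)$ with $\beta\subseteq\alpha$ defines the relaxation

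$$\Phi^*=\min_{\mu\in\mathcal L(J)}\langle\bar\theta,\mu\rangle .$$

Here $\mathcal L(J)$ consists of families of probability distributions $\mu_\alpha$ on $\mathcal X_\alpha$ such that the marginal of $\mu_\alpha$ on $\beta$ equals $\mu_\beta$ for each $(\alpha,\beta)\in J$. We write $x_\alpha\sim x_\beta$ if $x_\beta$ is the restriction of $x_\alpha$.

We assume that the graph has two levels: $\mathcal F$ is the disjoint union of *upper* factors $\mathcal A$ and *lower* factors $\mathcal S$, with $J\subseteq\mathcal A\times\mathcal S$, and every upper factor has at least two children. This loses no generality. A factor with both parents and children is split into an upper copy, which keeps the cost and the children, and a lower copy, which keeps the parents. The two copies are joined by an edge. An upper factor with at most one child is eliminated by minimization. If all lower factors are single nodes, we speak of a *factor graph*.

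**Reparameterization and dual problem** Messages $m_{\alpha\beta}:\mathcal X_\beta\to\mathbb R$ define $\theta=\bar\theta[m]$ by

$$\theta_\alpha(x_\alpha)=\bar\theta_\alpha(x_\alpha)-\sum_{\beta}m_{\alpha\beta}(x_\beta),\qquad \theta_\beta(x_\beta)=\bar\theta_\beta(x_\beta)+\sum_{\alpha}m_{\alpha\beta}(x_\beta)$$

for $\alpha\in\mathcal A$ and $\beta\in\mathcal S$, where the sums run over edges of $J$. The lower bound is $\Phi(m)=\sum_{\gamma\in\mathcal F}\min\theta_\gamma$. LP duality gives $\max_m\Phi(m)=\Phi^*$ [4].

## 3 SRMP with random weights

Fix any total order $\preceq$ on $\mathcal S$. Let $I_\beta$ be the set of parents of $\beta$. Let $I^+_\beta$ and $I^-_\beta$ be the parents that have a child after $\beta$ and before $\beta$, respectively, so that $I_\beta=I_\beta^+\cup I_\beta^-$. Choose integers

$$k_\beta\ge\max\{|I^+_\beta|,|I^-_\beta|,2\}.$$

Choose also numbers $a(\alpha,\beta)\in\{1,\dots,k_\beta\}$ for $\alpha\in I_\beta$ that are distinct within $I^+_\beta$ and distinct within $I^-_\beta$. Throughout, $n=|\mathcal S|$, $k=\max_\beta k_\beta$ and $L=\max_{\beta\in\mathcal S}|\mathcal X_\beta|$.

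The parameters of the algorithm are a scale $\tau>0$ and rates $\eta_1,\eta_2,\ldots\in(0,\frac12]$. We put $\eta_0=0$. Arithmetic is assumed to be exact.

---

**Algorithm 1** SRMP with random weights.

1. Set $m:=0$. For each $\beta\in\mathcal S$ draw $c_\beta$ uniformly from $[-2\tau,-\tau]$.
2. **For** passes $t=0,1,2,\dots$ do lines 3–9.
3. **For** each $\beta\in\mathcal S$, in the order $\preceq$, do lines 4–8.
4. For $\alpha\in I^-_\beta$ set $m_{\alpha\beta}(x_\beta):=\min_{x_\alpha\sim x_\beta}\{\bar\theta_\alpha(x_\alpha)-\sum_{\gamma\ne\beta}m_{\alpha\gamma}(x_\gamma)\}$.
5. Set $\widehat\theta:=\bar\theta_\beta+\sum_{\alpha\in I_\beta}m_{\alpha\beta}-c_\beta$.
6. For each $x\in\mathcal X_\beta$ draw $(\omega_1(x),\dots,\omega_{k_\beta}(x))$ uniformly from the probability simplex. Set $s_a(x):=\omega_a(x)\widehat\theta(x)$.
7. For $a=1,\dots,k_\beta$ set $\delta:=\eta_t\min s_a$, then $s_a:=s_a-\delta$ and $c_\beta:=c_\beta+\delta$.
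8. For $\alpha\in I^+_\beta$ set $m_{\alpha\beta}:=m_{\alpha\beta}-s_{a(\alpha,\beta)}$.
9. Reverse $\preceq$ and swap $I^+_\beta\leftrightarrow I^-_\beta$ for all $\beta$.

---

All random draws are independent. We call the vectors $s_a$ *shares*. The algorithm reports the bound $c=\sum_\beta c_\beta$, and $C_t$ denotes its value after pass $t$.

**Proposition 1.** *Between updates, and also after line 4, we have $\theta_\alpha\ge0$ for $\alpha\in\mathcal A$ and $\theta_\beta\ge c_\beta$ for $\beta\in\mathcal S$. Hence $c\le\Phi(m)\le\Phi^*$, and $c$ never decreases.*

*Proof.* The inequalities hold initially. Line 4 moves a min-marginal of $\theta_\alpha$, which is non-negative, from $\alpha$ to $\beta$. Thus $\widehat\theta\ge0$, and the shares are non-negative before and after line 7. Line 8 adds some shares to upper factors, and $\theta_\beta-c_\beta$ becomes the sum of the others. ∎

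**Remark 1** *If $\omega_a(x)$ is replaced by its mean $1/k_\beta$, then $c_\beta$ and line 7 affect only additive constants, and Algorithm 1 becomes SRMP with weights $1/k_\beta$. As shown in [1], this is CMP for $k_\beta=|I_\beta|+1$, and it is TRW-S for pairwise models with $k_\beta=\max\{|I_\beta^+|,|I_\beta^-|\}$. Randomization costs $O(k_\beta|\mathcal X_\beta|)$ extra operations per update. The random update is not an exact block maximization: $\Phi(m)$ may decrease, but never below $c$.*

**Extracting primal solution** Consider a factor graph with costs in $[0,R]$. In each pass $t=1,\dots,T$ we record one labeling per factor. For $\beta\in\mathcal S$ it is the minimizer of $s_1$ in line 6. For $\alpha\in\mathcal A$ it is the minimizer of $\theta_\alpha$ just after the first child of $\alpha$ in this pass has been processed. Here and below, ties are broken by a fixed order of labelings. Let $\bar\mu_\gamma$ be the empirical distribution of the labelings recorded for $\gamma$.

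Let $d_{\alpha\beta}$ be the total variation distance between $\bar\mu_\beta$ and the marginal of $\bar\mu_\alpha$ on $\beta$. Draw $x_\alpha$ from $\bar\mu_\alpha$, and replace the label of each child $\beta$ using a maximal coupling of these two distributions. Let $\mu_\alpha$ be the law of the result, and put $\mu_\beta=\bar\mu_\beta$. Then $\mu\in\mathcal L(J)$. The labeling $x_\alpha$ is changed with probability at most $\sum_\beta d_{\alpha\beta}$, so

$$\langle\bar\theta,\mu\rangle\le\langle\bar\theta,\bar\mu\rangle+R\sum_{(\alpha,\beta)\in J}d_{\alpha\beta}=\max_w\,\langle\bar\theta[w],\bar\mu\rangle, \tag{1}$$

where $w$ ranges over message vectors with entries in $\{0,R\}$.

## 4 The algorithm as a random walk

For the analysis we use the monotonic chains of [2, 20]. Call the pairs $(\beta,a)$ with $1\le a\le k_\beta$ *slots*. Attach each $\alpha\in\mathcal A$ to the slots $(\beta,a(\alpha,\beta))$ of its children. At most two upper factors are attached to a slot of $\beta$. If there are two, then $\beta$ is the last child of one and the first child of the other. Hence each connected component $\Gamma$, called a *chain*, is a tree, and it contains at most one slot of each $\beta$. A slot with nothing attached is also a chain.

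A labeling of $\Gamma$ assigns $x_\alpha$ to its upper factors and $x_{\beta a}\in\mathcal X_\beta$ to its slots, with $x_\alpha\sim x_{\beta a}$ along the edges of the tree. Given vectors $y_{\beta a}:\mathcal X_\beta\to\mathbb R$, its energy is

$$\sum_{\alpha\in\Gamma}\bar\theta_\alpha(x_\alpha)+\sum_{(\beta,a)\in\Gamma}y_{\beta a}(x_{\beta a}).$$

Let $\phi_\Gamma(y)$ be the minimum energy, and let $s_{\beta a}(x\,|\,y)$ be the minimum subject to $x_{\beta a}=x$.

Deleting the edge between $\alpha$ and the slot of $\beta$ splits the chain in two. Let $M_{\alpha\beta}$ and $u_{\alpha\beta}$ be the min-marginals on $\beta$ of the part containing $\alpha$ and of the part containing the slot, respectively. Dynamic programming gives

$$\begin{gathered}s_{\beta a}=y_{\beta a}+\sum_{\alpha:\,a(\alpha,\beta)=a}M_{\alpha\beta},\qquad u_{\alpha\beta}=s_{\beta\,a(\alpha,\beta)}-M_{\alpha\beta},\\ M_{\alpha\beta}(x_\beta)=\min_{x_\alpha\sim x_\beta}\Big\{\bar\theta_\alpha(x_\alpha)+\sum_{\gamma\ne\beta}u_{\alpha\gamma}(x_\gamma)\Big\}.\end{gathered}\tag{2}$$

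Note that $M_{\alpha\beta}$ does not depend on $y_\beta=(y_{\beta a})_a$.

Let $Y$ be the affine space of all $y$ such that $\sum_a y_{\beta a}=\bar\theta_\beta-c_\beta(y)$ for some constants $c_\beta(y)$. We measure volume on $Y$ in the coordinates $c_\beta$ and $y_{\beta a}(x)$ with $a<k_\beta$. The number of coordinates is $N\le nkL$. Put

$$c(y)=\sum_\beta c_\beta(y),\qquad D=\{y\in Y\mid\phi_\Gamma(y)\ge0\text{ for all }\Gamma\}.$$

The set $D$ is a polyhedron. The following fact is standard (see Appendix A).

**Proposition 2.** $\max_{y\in D}c(y)=\Phi^*$.

We define two operations on $D$ for each $\beta\in\mathcal S$.

**Resampling.** The *$\beta$-fiber* of $y$ is the set of points of $D$ with the same $c_\beta$ and the same $y_\gamma$ for all $\gamma\ne\beta$. The vector

$$\widehat\theta=\sum_a s_{\beta a}=\bar\theta_\beta+\sum_{\alpha\in I_\beta}M_{\alpha\beta}-c_\beta \tag{3}$$

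is constant on the fiber. By (2), the fiber is a translate of the product of simplices $\{s\ge0\mid\sum_a s_a=\widehat\theta\}$. Resampling replaces $y$ by a uniform point of its fiber. We write $P_\beta f(y)$ for the average of a function $f$ over this fiber.

**Cooling** with rate $\eta$ subtracts the constant $\eta\min s_{\beta a}$ from $y_{\beta a}$, for each $a$. It increases $c$ by $\eta\sigma_\beta(y)$, where

$$\sigma_\beta(y)=\sum_a\min_x s_{\beta a}(x\,|\,y).$$

Cooling does not change the minimizers of any chain.

To relate this to Algorithm 1, after each execution of line 7 we set

$$y_{\beta a}:=s_a-\sum_{\alpha:\,a(\alpha,\beta)=a}m_{\alpha\beta}. \tag{4}$$

Then $\sum_a y_{\beta a}=\bar\theta_\beta-c_\beta$, so the two meanings of $c_\beta$ agree. Let $W=\sum_{\gamma\in\mathcal F}\max\bar\theta_\gamma+2n\tau$. The next proposition is proved in Appendix B.

**Proposition 3.**

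*(a) After pass 0, the vector $y$ lies in $D$ and has a density bounded by $(k/\tau)^N$.*

*(b) In pass $t\ge1$, the update of $\beta$ acts on $y$ as resampling at $\beta$ followed by cooling at $\beta$ with rate $\eta_t$.*

*(c) In pass $t\ge1$, between the updates of two consecutive children of $\alpha$, we have $m_{\alpha\beta}=-u_{\alpha\beta}(\cdot\,|\,y)$ for all children $\beta$ of $\alpha$.*

*(d) After pass $T$, all coordinates of $y$ are at most $(T+1)LW$ in absolute value.*

Almost surely all $\phi_\Gamma$ are positive after pass 0 and remain so. We ignore the boundary of $D$ from now on. In particular, $\widehat\theta>0$.

## 5 Convergence properties

We now state the main results.

**Theorem 4.** *For every graph $(\mathcal F,J)$ with given label sets, order and slots, there is $\eta^*>0$ with the following property. Take any costs $\bar\theta$, any $\tau>0$, and any non-increasing sequence $(\eta_t)_{t\ge1}$ with $\lim\eta_t<\eta^*$. Then almost surely there is a finite $K$ such that, for all $T$,*

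$$\Phi^*-C_T\le K\exp\Big(-\frac1{16k^2L^2}\sum_{t=1}^T\eta_t\Big).$$

A constant rate below $\eta^*$ therefore gives linear convergence. The schedule $\eta_t=1/(2+\ln t)$ requires no knowledge of $\eta^*$, and gives error $\exp(-\Omega(T/\ln T))$ on every model.

**Theorem 5.** *Consider a factor graph with costs in $[0,R]$ in which every upper factor has at most $r$ children. Let $\tau=R$ and $\eta_t=L/(t+2L)$ for $t\ge1$. For every $T\ge1$, the point $\mu\in\mathcal L(J)$ of Section 3 satisfies $C_T\le\Phi^*\le\langle\bar\theta,\mu\rangle$ and*

$$\mathbb E\big[\langle\bar\theta,\mu\rangle-C_T\big]\le6nkR\left(r\sqrt{\frac{kL\ln(5nkL(T+1))}{T}}+\frac LT\right).$$

**Remark 2** *Theorem 4 also holds if upper factors have infinite costs, provided some $\mu\in\mathcal L(J)$ of finite cost has $\mu_\beta>0$ for all $\beta\in\mathcal S$. Messages then remain finite. The bound on $\widehat\theta$ in Appendix B follows, with another constant, by averaging over $\mu$ instead of uniformly. The rest of the proof is unchanged, and $\eta^*$ now also depends on the set of forbidden labelings. This applies to decompositions of 0–1 programs such as those in [21].*

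### 5.1 Two lemmas

The first lemma describes a single resampling.

**Lemma 6.** *Let $\widehat\theta>0$, and let $s$ be uniform on $\{s\ge0\mid\sum_{a=1}^{k_\beta}s_a=\widehat\theta\}$. Put $\sigma=\sum_a\min s_a$. The minimizers $x_a$ of $s_a$ are almost surely unique and have the same distribution. Furthermore:*

*(a) $\mathbb E\,\widehat\theta(x_1)\le L\,\mathbb E\sigma$.*

*(b) If $v(s,x)$ is 1-Lipschitz in $s$ (in the Euclidean norm) for each $x$, then $\mathbb E[v(s,x_a)-v(s,x_1)]\le4kL^2\,\mathbb E\sigma$.*

*Proof.* The variables $s_1(x)$ are independent, with $\Pr[s_1(x)>z]=(1-z/\widehat\theta(x))^{k_\beta-1}$ for $0\le z\le\widehat\theta(x)$. Since $k_\beta\ge2$, the minimizer is almost surely unique. The distributions of the $x_a$ agree by symmetry.

(a) Let $Z=\min s_1$. The joint density of $Z=z$ and $x_1=x$ is

$$\frac{k_\beta-1}{\widehat\theta(x)-z}\,\Pr[Z>z].$$

Therefore $\mathbb E[(\widehat\theta(x)-Z)\mathbf 1(x_1=x)]=(k_\beta-1)\mathbb EZ$ for each $x$. Summing over $x$ gives

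$$\mathbb E\,\widehat\theta(x_1)=\big(1+(k_\beta-1)|\mathcal X_\beta|\big)\mathbb EZ\le Lk_\beta\,\mathbb EZ=L\,\mathbb E\sigma .$$

(b) Let $h=\min\widehat\theta$ and $Q=\{x\mid\min\{s_1(x),s_a(x)\}\le h\}$. Define $s'$ by swapping $s_1(x)$ and $s_a(x)$ for all $x\in Q$. The swap does not change $Q$, so $s\mapsto s'$ is a measure-preserving involution. Since $\min s_a\le h$ and both shares exceed $h$ outside $Q$, we have $x_1(s')=x_a(s)$. Hence

$$\mathbb E[v(s,x_a)-v(s,x_1)]=\mathbb E[v(s,x_a(s))-v(s',x_a(s))]\le\mathbb E\|s-s'\|\le2\sum_x\widehat\theta(x)\Pr[x\in Q].$$

We have $\Pr[x\in Q]\le2kh/\widehat\theta(x)$, so the right-hand side is at most $4kLh$. Finally, $h\le L\,\mathbb E\sigma$ by (a). ∎

Number the updates of passes $1,\dots,T$ by $i=1,\dots,nT$. Update $i$ processes a factor $\beta_i$. It resamples $y^{i-1}$ to $z^i$, and then cools $z^i$ to $y^i$. Write $P_i=P_{\beta_i}$ and

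$$B_T=N\ln\frac{2(T+1)kLW}{\tau}+nk\sum_{t=1}^T\ln\frac1{1-\eta_t}.$$

The point $z^i$ is uniform in its fiber by construction. The key step is to show that the points $y^{i-1}$, taken together, behave almost as if they were uniform too.

**Lemma 7.** *Let $F_1,\dots,F_{nT}$ be fixed measurable functions on $D$. Suppose that $P_iF_i=0$, and that $F_i$ varies by at most $\Delta$ on each $\beta_i$-fiber. Then for all $\lambda>0$:*

*(a) $\mathbb E\exp\big(\lambda\sum_iF_i(z^i)\big)\le\exp(nT\lambda^2\Delta^2/8)$.*

*(b) $\mathbb E\exp\big(\lambda\sum_iF_i(y^{i-1})\big)\le\exp(B_T+nT\lambda^2\Delta^2/8)$.*

*Proof.* Hoeffding's lemma [22] gives $P_ie^{\lambda F_i}\le e^{\lambda^2\Delta^2/8}$. Part (a) follows by conditioning on the past at each update.

For (b), define measures

$$\nu_i(A)=\mathbb E\Big[\exp\Big(\lambda\sum_{j\le i}F_j(y^{j-1})\Big)\mathbf 1(y^i\in A)\Big].$$

Suppose that $\nu_{i-1}$ has a density $p\le\bar p$. The measure $\nu_i$ is obtained by multiplying by $e^{\lambda F_i}$, resampling and cooling. By Fubini's theorem, the density after resampling is

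$$P_i(pe^{\lambda F_i})\le\bar p\,e^{\lambda^2\Delta^2/8}.$$

Cooling at $\beta=\beta_i$ is a composition of $k_\beta$ maps $y\mapsto y-\eta\,\phi_\Gamma(y)\mathbf 1_{\beta a}$. Here $\mathbf 1_{\beta a}$ is the all-ones vector in slot $(\beta,a)$, and $\Gamma$ is the chain of this slot. On every line parallel to $\mathbf 1_{\beta a}$ the function $\phi_\Gamma$ has slope 1, so the map acts on this line as an affine map with slope $1-\eta$. It is therefore a bijection of $Y$ that multiplies volume by $1-\eta$. Thus cooling multiplies the density bound by at most $(1-\eta)^{-k}$.

By Proposition 3(a) and induction, the density of $\nu_{nT}$ is at most

$$(k/\tau)^N\,e^{nT\lambda^2\Delta^2/8}\prod_{t=1}^T(1-\eta_t)^{-nk}.$$

By Proposition 3(d), this measure is supported on a box of volume $(2(T+1)LW)^N$. Its total mass is the left-hand side of (b). ∎

### 5.2 Proof of Theorem 4

Let $G(y)=\Phi^*-c(y)$ and $\rho_\beta=\sigma_\beta/G$. Cooling with rate 1 stays in $D$, so $0<\sigma_\beta\le G$ by Proposition 2. Resampling preserves $G$, and cooling multiplies it by $1-\eta\rho_\beta$. We need to show that the sum of the $\rho_\beta$ over a pass is bounded away from zero on average.

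**A local decomposition of the gap.** Let $y+v(y)$ be the Euclidean projection of $y$ onto $D^*=\{y\in D\mid c(y)\ge\Phi^*\}$, with the norm taken over all entries $y_{\beta a}(x)$. Since $D^*$ is closed and convex, the map $v$ is 1-Lipschitz.

Hoffman's theorem [23] states that for every matrix $H$ there is $\kappa$ such that

$$\operatorname{dist}(y,\{z\mid Hz\le b\})\le\kappa\|(Hy-b)_+\|$$

for all $y$ and all $b$ for which the set is non-empty. In the linear system defining $D^*$, costs appear only on the right-hand side. A point of $D$ can violate only the constraint $c(y)\ge\Phi^*$. Hence $\|v(y)\|\le\kappa G(y)$ on $D$, with $\kappa$ independent of the costs.

Let $x_{\beta a}=x_{\beta a}(y)$ be the label of slot $(\beta,a)$ in the minimizing labeling of its chain. Define

$$\psi_\beta=\frac1G\Big[\sigma_\beta+\sum_a\big(v_{\beta a}(x_{\beta a})-v_{\beta a}(x_{\beta1})\big)\Big].$$

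Put $A=4k^2L^2$, $K_1=1+2k\kappa$ and $K_2=2(K_1+1+2k\sqrt L)$. Clearly $|\psi_\beta|\le K_1$. We claim three further properties.

*(i) $\sum_\beta\psi_\beta\ge1$.*

Since $y+v\in D$, evaluating the minimizer for $y$ at $y+v$ gives

$$\phi_\Gamma(y)+\sum_{(\beta,a)\in\Gamma}v_{\beta a}(x_{\beta a})\ge0 .$$

Also $\sum_av_{\beta a}(x)=c_\beta(y)-c_\beta(y+v)$ for every $x$, so $\sum_{\beta,a}v_{\beta a}(x_{\beta1})=-G$. Now sum over $\Gamma$ and use $\sum_\Gamma\phi_\Gamma\le\sum_\beta\sigma_\beta$.

*(ii) $P_\beta\psi_\beta\le A\,P_\beta\rho_\beta$.*

On a $\beta$-fiber, $G$ is constant, $x_{\beta a}$ minimizes $s_{\beta a}$, and $v_{\beta a}(x)$ is a 1-Lipschitz function of the shares. Lemma 6(b) gives the claim, since $1+(k-1)4kL^2\le A$.

*(iii) Cooling at any factor with rate $\eta\le\frac12$ changes each $\psi_\beta$ by at most $K_2\eta$.*

Suppose it raises $c$ by $\delta\le\eta G$. The labels $x_{\beta a}$ do not change, $\sigma_\beta$ changes by at most $\delta$, and $y$ moves by at most $\sqrt L\,\delta$. So the numerator of $\psi_\beta$ changes by at most $(1+2k\sqrt L)\delta$. The denominator changes by $\delta$ and stays at least $G/2$. This gives (iii).

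**Summation over a pass.** For an update $i$ in pass $t$, let $\Psi_i$ be the sum of $\psi_\beta$ over the factors processed after $\beta_i$ in this pass. Put

$$X_i=\psi_{\beta_i}+\Psi_i,\qquad X'_i=A\rho_{\beta_i}+\Psi_i,\qquad F_i=X_i-P_iX_i,\qquad F'_i=P_iX'_i-X'_i .$$

The points $y^{i-1}$ and $z^i$ lie in the same fiber, and $P_iX_i\le P_iX'_i$ by (ii). Together with (iii) this gives

$$X_i(y^{i-1})-\Psi_i(y^i)\le A\rho_{\beta_i}(z^i)+nK_2\eta_t+F_i(y^{i-1})+F'_i(z^i).$$

Within a pass $\Psi_i=X_{i+1}$, and $\Psi_i=0$ for the last update. The left-hand sides therefore telescope to the value of $\sum_\beta\psi_\beta$ at the start of the pass, which is at least 1 by (i). Let $S_t$ be the sum of $\rho_{\beta_i}(z^i)$ over pass $t$. We obtain

$$T\le A\sum_{t=1}^TS_t+n^2K_2\sum_{t=1}^T\eta_t+\sum_{i=1}^{nT}F_i(y^{i-1})+\sum_{i=1}^{nT}F'_i(z^i). \tag{5}$$

The functions $F_i$ and $F'_i$ satisfy the conditions of Lemma 7 with $\Delta=2nK_1+A$. Apply Markov's inequality with $\lambda=1/(n\Delta^2)$. Each of the last two sums in (5) exceeds $T/4$ with probability at most

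$$\exp\Big(B_T-\frac T{8n\Delta^2}\Big). \tag{6}$$

Define

$$\eta^*=\min\Big\{\frac1{32n^2k\Delta^2},\ \frac1{4n^2K_2}\Big\},$$

which does not depend on the costs. Suppose that $\lim\eta_t<\eta^*$. Since $\ln\frac1{1-\eta}\le2\eta$ for $\eta\le\frac12$, we get $B_T\le T/(16n\Delta^2)$ for large $T$. So (6) is summable over $T$. Also $n^2K_2\sum_{t\le T}\eta_t\le T/4$ for large $T$.

By (5) and the Borel–Cantelli lemma, almost surely there is a finite $K'$ such that

$$\sum_{t=1}^T\Big(S_t-\frac1{4A}\Big)\ge-K'\qquad\text{for all }T .$$

As $(\eta_t)$ is non-increasing, summation by parts gives $\sum_{t\le T}\eta_t(S_t-\frac1{4A})\ge-K'\eta_1$. Consequently

$$\Phi^*-C_T\le(\Phi^*-C_0)\exp\Big(-\sum_{t=1}^T\eta_tS_t\Big)\le(\Phi^*-C_0)\,e^{K'\eta_1}\exp\Big(-\frac1{4A}\sum_{t=1}^T\eta_t\Big).\qquad∎$$

### 5.3 Proof of Theorem 5

To avoid polynomial factors of $n$, we now apply Lemma 7 to functions whose variation is bounded locally. Fix a message vector $w$ with entries in $\{0,R\}$.

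**One upper factor.** The min-marginal of the chain of $\alpha$ on $\alpha$ is

$$g_\alpha(x_\alpha)=\bar\theta_\alpha(x_\alpha)+\sum_\beta u_{\alpha\beta}(x_\beta).$$

Let $\xi=\xi(y)$ be its minimizer. For each child $\beta$ define functions of $y$ by

$$e_{\alpha\beta}=(M_{\alpha\beta}-w_{\alpha\beta})(\xi_\beta),\qquad q_{\alpha\beta}=-(u_{\alpha\beta}+w_{\alpha\beta})(\xi_\beta).$$

The label $\xi_\beta$ minimizes $s_{\beta\,a(\alpha,\beta)}=u_{\alpha\beta}+M_{\alpha\beta}$, and the minimum equals $\min g_\alpha\ge0$. Hence

$$\bar\theta[w]_\alpha(\xi)=\min g_\alpha+\sum_\beta q_{\alpha\beta},\qquad q_{\alpha\beta}=e_{\alpha\beta}-\min g_\alpha\le e_{\alpha\beta}. \tag{7}$$

In a factor graph, the label of one child can be changed without affecting the others, and this changes $\bar\theta_\alpha$ by at most $R$. So the entries of $M_{\alpha\beta}$ differ by at most $R$, and $u_{\alpha\beta}(\xi_\beta)\le\min u_{\alpha\beta}+R$. The vector $M_{\alpha\beta}$ does not depend on $y_\beta$, and $u_{\alpha\beta}$ does not depend on $y_\gamma$ for any other child $\gamma$ of $\alpha$. Thus $e_{\alpha\beta}$ varies by at most $2R$ on a $\beta$-fiber, and $q_{\alpha\beta}$ varies by at most $2R$ on a $\gamma$-fiber.

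Consider pass $t$, and let $\gamma_1,\gamma_2,\dots$ be the children of $\alpha$ in the order of processing. Let $y^{(j)}$ and $z^{(j)}$ be the states just before and just after resampling at $\gamma_j$. By Proposition 3(c), the vectors $u_{\alpha\gamma_l}$ stay constant between the updates of $\gamma_j$ and $\gamma_{j+1}$, and $g_\alpha=\theta_\alpha$ during this time. Cooling at $\gamma_j$ changes neither $\xi$ nor $u_{\alpha\gamma_l}$ for $l\ne j$. So the labeling recorded for $\alpha$ is $x^t_\alpha=\xi(z^{(1)})$, and

$$q_{\alpha\gamma_l}(z^{(j)})=q_{\alpha\gamma_l}(y^{(j+1)})\qquad\text{for }j<l .$$

Apply the first identity of (7) at $z^{(1)}$. For each $l>1$, telescope $q_{\alpha\gamma_l}$ from $z^{(1)}$ to $y^{(l)}$ and use the inequality in (7) there. This yields

$$\bar\theta[w]_\alpha(x^t_\alpha)\le e_{\alpha\gamma_1}(z^{(1)})+\sum_{l>1}e_{\alpha\gamma_l}(y^{(l)})+\sum_{1<j<l}\big[q_{\alpha\gamma_l}(y^{(j)})-q_{\alpha\gamma_l}(z^{(j)})\big]. \tag{8}$$

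**Summation over a pass.** Sum (8) over $\alpha$, and add $\bar\theta[w]_\beta(x^t_\beta)$ for the labels $x_\beta^t$ recorded at the lower factors. Group the terms by the state at which they are evaluated:

$$\sum_{\gamma\in\mathcal F}\bar\theta[w]_\gamma(x^t_\gamma)\le\sum_{i\text{ in pass }t}\big[X_i(y^{i-1})+X'_i(z^i)\big]. \tag{9}$$

Let $\beta=\beta_i$. The function $X_i$ has at most $r-1$ terms for each $\alpha\in I^-_\beta$. The function $X'_i$ has at most $r-1$ terms for each $\alpha\in I^+_\beta$, and also the term $\bar\theta[w]_\beta(x^t_\beta)$, which varies by at most $(2k+1)R$. So both functions vary by at most $\Delta=3krR$ on a $\beta$-fiber.

Now average $X_i+X'_i$ over the fiber. The $q$-terms cancel. Each $\alpha\in I_\beta$ contributes exactly one term $e_{\alpha\beta}$. Every remaining term is a vector that is constant on the fiber, evaluated at the minimizer of some share. By Lemma 6 these minimizers have the same distribution, so $w$ cancels too. By (3) and Lemma 6(a),

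$$P_i(X_i+X'_i)=c_\beta+\mathbb E\,\widehat\theta(x_1)\le c_\beta+L\,P_i\sigma_\beta, \tag{10}$$

where the expectation is over the fiber and $c_\beta$ has its value from the start of the pass. The right-hand side does not depend on $w$. Cooling raises $c$ by $\eta_t\sigma_\beta(z^i)$, and $L/\eta_t=t+2L$. Hence the sum of the right-hand sides of (10) over all updates has expectation

$$\mathbb E\sum_{t=1}^T\big[C_{t-1}+(t+2L)(C_t-C_{t-1})\big]=\mathbb E\big[TC_T+2L(C_T-C_0)\big].$$

Put $Z_w=\sum_i(X_i-P_iX_i)(y^{i-1})$ and $Z'_w=\sum_i(X'_i-P_iX'_i)(z^i)$. Sum (9) over $t$, maximize over $w$ and use (1). Since $C_T-C_0\le W$, we get

$$T\,\mathbb E\big[\langle\bar\theta,\mu\rangle-C_T\big]\le2LW+\mathbb E\max_wZ_w+\mathbb E\max_wZ'_w. \tag{11}$$

**The error terms.** Each upper factor belongs to $I^+_\beta$ for its first child $\beta$. So $|\mathcal A|\le nk$ and $W\le(k+3)nR\le3nkR$. Moreover,

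$$\sum_{t=1}^T\ln\frac1{1-\eta_t}\le\sum_{t=1}^T\frac L{t+L}\le L\ln(T+1).$$

There are at most $4^{nkL}$ vectors $w$. With $\ell=\ln(5nkL(T+1))$,

$$B_T+\ln4^{nkL}\le nkL\ln\big(24nk^2L(T+1)^2\big)\le2nkL\ell .$$

Jensen's inequality and Lemma 7 give, for all $\lambda>0$,

$$\mathbb E\max_wZ_w\le\frac1\lambda\ln\sum_w\mathbb Ee^{\lambda Z_w}\le\frac{2nkL\ell}\lambda+\frac{nT\lambda\Delta^2}8 .$$

The best $\lambda$ gives $n\Delta\sqrt{kL\ell T}$, and the same bound holds for $Z'_w$. Substituting into (11) and dividing by $T$ proves the theorem. ∎

## 6 Conclusions

We showed that SRMP becomes an exact solver for the LP relaxation once its weights are random and label-dependent and its normalization is gradual. The additive constants in the messages, which play no role in the deterministic algorithm, then act as a temperature.

We have not tested the method experimentally, and the threshold $\eta^*$ given by the proof can be very small. The proof needs the uniform distribution on the simplex. It also needs the same $k_\beta$ in forward and backward passes, which the default higher-order weights of [1] do not always provide. It would be interesting to know whether less noise suffices, and whether correlated weights can reduce the number of passes to $\tilde O(1/\varepsilon)$.

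## A Proof of Proposition 2

Let $y\in D$ and $\mu\in\mathcal L(J)$. Each chain is a tree, so it has a random labeling with marginals $\mu_\alpha$ at its upper factors and $\mu_\beta$ at its slots. The expected energies are non-negative, and their sum over the chains is $\langle\bar\theta,\mu\rangle-c(y)$. Thus $c(y)\le\Phi^*$.

Conversely, let $\theta=\bar\theta[m]$ with $\Phi(m)=\Phi^*$. By adding constants to the messages, we may assume that $\min\theta_\alpha=0$ for all $\alpha\in\mathcal A$. Put $c_\beta=\min\theta_\beta$ and

$$y_{\beta a}=\frac{\theta_\beta-c_\beta}{k_\beta}-\sum_{\alpha:\,a(\alpha,\beta)=a}m_{\alpha\beta}.$$

Then $y\in Y$ and $c(y)=\Phi^*$. The energy of each chain is a sum of non-negative terms $\theta_\alpha$ and $(\theta_\beta-c_\beta)/k_\beta$. So $y\in D$. ∎

## B Proof of Proposition 3

**(a)** By (4) and line 8, after pass 0 each vector $y_{\beta a}+\sum_{\alpha:a(\alpha,\beta)=a}m_{\alpha\beta}$ is either zero or an unsent share. The energy of a chain is the sum of these vectors and of the vectors $\theta_\alpha$. It is non-negative by Proposition 1, so $y\in D$.

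In pass 0 we have $\widehat\theta\ge\tau$, and line 7 does nothing. Given the earlier updates, the vector $(c_\beta,s_1,\dots,s_{k_\beta-1})$ has density at most

$$\frac1\tau\Big(\frac{(k_\beta-1)!}{\tau^{k_\beta-1}}\Big)^{|\mathcal X_\beta|}\le(k/\tau)^{1+(k_\beta-1)|\mathcal X_\beta|}.$$

By (4), the coordinates of $y_\beta$ differ from this vector by a translation determined by the earlier updates. Multiplying over $\beta$ gives the bound.

**(b), (c)** We describe a forward pass; backward passes are symmetric. We prove two claims by induction over the executed lines.

1. Line 4 produces $m_{\alpha\beta}=M_{\alpha\beta}(\cdot\,|\,y)$ if $t\ge1$ or if $\beta$ is the last child of $\alpha$.
2. Line 8 produces $m_{\alpha\beta}=-u_{\alpha\beta}(\cdot\,|\,y)$, and this equality persists until the next update of $\beta$.

In pass 0 the right-hand sides involve only vectors $y_\gamma$ that have already been defined.

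For claim 1, every other child $\gamma$ of $\alpha$ executed line 8 for $\alpha$ in its latest update. The earlier children did so in this pass, and the later ones, if any, in the previous pass. So claim 1 follows from claim 2 and (2).

For claim 2, equation (4) shows that line 8 gives $-m_{\alpha\beta}=y_{\beta a}+m_{\alpha'\beta}$. Here $a=a(\alpha,\beta)$, and $\alpha'$ is the other factor attached to this slot; the last term is absent if there is none. Since $\beta$ is the last child of $\alpha'$, claim 1 and (2) give $-m_{\alpha\beta}=u_{\alpha\beta}$. This vector depends only on the $y_\gamma$ with $\gamma\preceq\beta$, and none of them changes before the next update of $\beta$.

Between the updates of two consecutive children of $\alpha$ in a pass $t\ge1$, every child has executed line 8 for $\alpha$ in its latest update. So (c) follows from claim 2.

Now let $t\ge1$ and $\alpha\in I_\beta\setminus I^-_\beta$. Then $\beta$ was the last child of $\alpha$ in the previous pass, where line 4 set $m_{\alpha\beta}=M_{\alpha\beta}$. The message has not changed since. Neither has $M_{\alpha\beta}$, which depends only on the $y_\gamma$ with $\gamma\succ\beta$. Thus after line 4 we have $m_{\alpha\beta}=M_{\alpha\beta}$ for *all* $\alpha\in I_\beta$.

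It follows that line 5 computes the vector (3). By (2) and (4), the shares are the new min-marginals $s_{\beta a}$. So line 6 is resampling and line 7 is cooling, which proves (b).

**(d)** After line 4 the vectors $\theta_\alpha$ and $\theta_\beta-c_\beta$ are non-negative. The sum of their mean entries does not depend on $m$, and it is at most $W$ because $c\ge-2n\tau$. So $0\le\widehat\theta\le LW$.

In pass 0, the messages entering (4) are non-negative and their sum is at most $\widehat\theta$. Hence $|y_{\beta a}(x)|\le LW$ after this pass, and also $|c_\beta|\le2\tau\le LW$. Each later update of $\beta$ changes $y_{\beta a}(x)$ by a difference of two numbers in $[0,LW]$, and changes $c_\beta$ by at most $\min\widehat\theta\le LW$. ∎
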